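# Nested Momentum Q-learning: Repeatedly Nested Expectations without the Curse of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A repeatedly nested expectation alternates $T$ conditional expectations with nonlinear link functions. Multilevel estimators approach the Monte Carlo rate for fixed $T$, but their guarantees for general links grow exponentially with $T$, even when no link amplifies errors. This paper shows that the exponential growth is unnecessary. We propose NestedMomentumQ, which borrows from momentum Q-learning the idea of accumulating same-sample differences of consecutive Bellman targets. For arbitrary 1-Lipschitz links on $[0,1]$ and an arbitrary state space, it attains root-mean-square error $\varepsilon$ with $(T+1)^{O(\log(2/\varepsilon))}$ simulator calls. The cost is thus polynomial in the depth at every fixed accuracy, with no monotonicity, convexity or smoothness assumption. For every Lipschitz constant $\gamma\ge1$, this determines the minimax cost up to a factor $O(\log(T+1))$ in the exponent. For links with a bounded second derivative, we obtain the optimal rate $\varepsilon^{-2}$ with a prefactor that is quasi-polynomial in $T$.

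## 1 Introduction

Many quantities in machine learning are expectations of nonlinear functions of other expectations. They arise in probabilistic programming and experimental design (Rainforth et al., 2018), in nonlinear Bellman equations (van Hasselt et al., 2019), and in stopping problems. In sequential models, the nesting is repeated at every time step. The state space is usually too large to enumerate, so the cost of an estimator is measured by its number of calls to a simulator.

Plain nested Monte Carlo uses $\varepsilon^{-\Theta(T)}$ calls at depth $T$. Syed and Wang (2023) removed $T$ from the exponent of $\varepsilon$ by a randomized multilevel construction. Their cost still grows exponentially with $T$, and they left the regime of large depth for future work.

Exponential growth cannot be avoided if each link may expand distances by a fixed factor, since a tiny change at the last stage then reaches the root. If each link contracts by a fixed factor, only the first $O(\log(1/\varepsilon))$ stages matter. The question therefore concerns the boundary case of *nonexpansive* links, which is also the case that undiscounted dynamic programming produces. To our knowledge, it has been unknown whether this class admits an estimator with cost subexponential in $T$, even at a small constant accuracy. We answer this question affirmatively.

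### 1.1 Main Contributions

Our starting point is MomentumQ (Weng et al., 2020), which evaluates two consecutive iterates on one sampled transition and adds the difference to its running estimate. We carry this mechanism to a setting in which no table of values can be stored. This leads to three results.

First, every nested expectation with nonexpansive links on $[0,1]$ can be estimated to accuracy $\varepsilon$ with $(T+1)^{O(\log(2/\varepsilon))}$ simulator calls. The main observation is that, after Laplace smoothing, the curvature of any nonexpansive link is bounded by a multiple of its own local contraction. A momentum term can then be sampled by a random walk that does expensive work at only a constant number of states on average.

Second, for $\gamma$-Lipschitz links with $\gamma\ge1$, the minimax cost lies between $\Omega((\gamma^{T-1}/\varepsilon)^2)$ and $(\gamma^{T-1}/\varepsilon)^{O(\log(T+1))}$. At a fixed small accuracy, $\gamma=1$ is therefore the exact threshold between polynomial and exponential dependence on the depth.

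Finally, for nonexpansive links with $\mu$-Lipschitz derivatives, the cost is $(T+1)^{O(\log(2\mu T))}\varepsilon^{-2}$. This keeps the optimal rate in $\varepsilon$ and replaces the exponential prefactor by a quasi-polynomial one.

The bounds are not polynomial in $T$ and $1/\varepsilon$ jointly, and the absolute constants are very large. They establish what is possible in principle and are not a proposal for numerical practice.

### 1.2 Related work

**Repeatedly nested expectations:** Rainforth et al. (2018) analyzed nested Monte Carlo at arbitrary depth. For fixed depth, Syed and Wang (2023) obtained the rate $\varepsilon^{-2}$ for smooth links and nearly that rate for Lipschitz links. Their assumptions allow unbounded links, which ours do not. Sun, Wang and Blanchet (2026) gave quantum speedups at constant depth, and Şen, Hu and Kuhn (2026) studied the corresponding optimization problem.

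**Methods for large depth:** The closest results are the multilevel Picard schemes of E et al. (2019) and Beck, Jentzen and Kruse (2020). They have polynomial cost when each link is the identity plus a perturbation and the Lipschitz constants of the perturbations have a bounded sum. Their bounds grow at least exponentially with that sum, which can be $2T$ for nonexpansive links. For the particular links of optimal stopping, Chen and Goldberg (2018) used martingale duality to obtain $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$ calls. Cetin, Chen and Goldberg (2025) treated online packing by convex optimization. General links have neither structure. When actions also control the transitions, exponential dependence on the horizon is necessary (Kearns, Mansour and Ng, 2002).

**Momentum and variance reduction:** Same-sample Bellman differences appear in speedy Q-learning (Azar et al., 2011), which Weng et al. (2020) extended by combining Nesterov's and Polyak's momentum. We use the Nesterov-type difference and its telescoping, but no heavy-ball term. Devraj, Bušić and Meyn (2019) related momentum to Newton's method. Our allocation of samples across iterations follows multilevel Monte Carlo (Giles, 2008), and our truncated update follows Jin et al. (2024).

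**Other tools:** Smoothing followed by Newton continuation is classical for complementarity problems (Chen and Mangasarian, 1996). Our curvature inequality resembles generalized self-concordance (Bach, 2010). We also use the absorbed random walk of von Neumann and Ulam (Forsythe and Leibler, 1950) and thinning (Lewis and Shedler, 1979).

### 1.3 Organization

Section 2 defines the problem and recalls the momentum update. Section 3 describes the algorithm for Lipschitz links and for smooth links. Section 4 states and discusses the guarantees. The appendices contain the remaining proofs.

## 2 Preliminaries

We first write a nested expectation as a Bellman equation, and then recall how momentum enters Q-learning.

### 2.1 Repeatedly Nested Expectations

Each state $x$ has a depth in $\{0,\dots,T\}$, where $T\ge1$. Given a state $x$ of depth less than $T$, the simulator returns an independent state $y\sim P(\cdot|x)$ of the next depth. It may be called repeatedly at any state already seen. A state may record the entire history, so the Markov property is no restriction.

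Each state $y$ of positive depth carries a *link* $\varphi(y,\cdot):[0,1]\to[0,1]$, which the algorithm can evaluate. All objects are assumed measurable. Define $Q^\star=0$ at depth $T$, and otherwise

$$
Q^\star(x)=\mathbb E_{y\sim P(\cdot|x)}\big[\varphi(y,Q^\star(y))\big]. \tag{1}
$$

An estimator $\hat Q$ at $x$ has *accuracy* $\varepsilon$ if $\mathbb E(\hat Q-Q^\star(x))^2\le\varepsilon^2$. Its *cost* is its expected number of simulator calls. We write $\|\cdot\|$ for the supremum norm over states, and we drop the argument $y$ when it is clear.

For example, $\varphi(y,c)=\max\{g(y),c\}$ gives optimal stopping, and projection onto an interval gives a zero-sum stopping game. A link $c+f(y,c)$, with $f$ nonincreasing and 2-Lipschitz in $c$, gives an explicit scheme for a dissipative backward stochastic differential equation. Nonmonotone links such as $|c-g(y)|$ are also allowed.

### 2.2 Momentum in Q-learning

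With the step sizes of Weng et al. (2020), tabular MomentumQ can be rearranged as

$$
Q_{k+1}-Q_k=\frac{\hat{\mathcal T}_kQ_{k-1}-Q_{k-1}}{k+1}+\frac{k-m}{k+1}\big(\hat{\mathcal T}_kQ_k-\hat{\mathcal T}_kQ_{k-1}\big). \tag{2}
$$

Here $m$ is a parameter, and $\hat{\mathcal T}_k$ is an empirical Bellman operator built from one sampled successor. Each increment consists of a small forcing term and a propagated increment. The two targets share their sample, so their difference is small even when each target is noisy. Summing the increments leaves a sum of centered errors. Our algorithm retains these properties.

## 3 NestedMomentumQ Algorithm

The algorithm stores no iterates. It estimates the $k$th iterate at a requested state by adding sampled momentum terms, each of which is computed recursively from earlier iterates. Every call uses fresh randomness.

### 3.1 NestedMomentumQ for Lipschitz Links

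Fix the parameters

$$
L=\lceil\ln(T+1)\rceil,\qquad \theta=e^{-L},\qquad N=\lceil e^{3L}\rceil,\qquad \eta=10^{-4},\qquad n=10^{11}.
$$

Extend each link to $\mathbb R$ by making it constant on $(-\infty,0]$ and on $[1,\infty)$. Let $\zeta$ have density $e^{-|s|}/2$. For $\beta>0$, define

$$
\varphi_\beta(c)=\mathbb E\,\varphi(c+\zeta/\beta),\qquad p_\beta(c)=1-(1-\theta)|\varphi_\beta'(c)|. \tag{3}
$$

For a nonexpansive link, $p_\beta\in[\theta,1]$. It will serve as an absorption probability. The smoothing is removed according to the schedule

$$
\lambda(\beta)=\min\{L,1+\beta\},\qquad \beta_0=\eta,\qquad \beta_{k+1}=\beta_k\Big(1+\frac{\eta}{3\lambda(\beta_k)}\Big),\qquad h_k=\frac1{\beta_k}. \tag{4}
$$

We abbreviate $\varphi_{\beta_k}$ and $p_{\beta_k}$ by $\varphi_k$ and $p_k$. Multiples of $L$ are called *restart levels*. Let $k^\circ=L\lfloor k/L\rfloor$. Set $N_k=N$ at restart levels and $N_k=1$ at all other levels.

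At a state $y$, the links are linearized at random *anchors* $c_0,c_1,\ldots$. Set $c_0=0$. For $j\ge1$, let $Z_j$ be the average of $N_j$ calls to the procedure $\mathrm{Est}_{j-1}(y)$ below, and set

$$
c_j=\begin{cases}\Pi_{[0,1]}(Z_j),& j\text{ a restart level},\\[2pt] \Pi_{[0,1]\cap[c_{j-1}-h_j,\;c_{j-1}+h_j]}(Z_j),&\text{otherwise},\end{cases} \tag{5}
$$

where $\Pi$ denotes projection. The $j$th Bellman target is the tangent line

$$
\ell_j(q)=\varphi_j(c_j)+\varphi_j'(c_j)(q-c_j),\qquad q\in\mathbb R .
$$

We use the conventions $\ell_{-1}=0$ and $\mathrm{Est}_{-1}=0$.

> **Algorithm 1: NestedMomentumQ for Lipschitz links**
>
> **Input:** state $x$ and accuracy $\varepsilon$.
>
> **Procedure** $\mathrm{Est}_k(x)$: for each $j=0,\dots,k$, average $n4^{k-j}N_j$ calls to $\mathrm{Mom}_j(x)$. Return the sum of these averages.
>
> **Procedure** $\mathrm{Mom}_k(x)$:
> 1. If $x$ has depth $T$, return $0$. Otherwise draw $y\sim P(\cdot|x)$ and $u\sim\mathrm{Unif}[0,1]$.
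> 2. For $j=k^\circ,\dots,k$: generate the anchor $c_j$ at $y$; if $u>3^{k-j}p_j(c_j)$, return $\operatorname{sgn}(\varphi_j'(c_j))\,\mathrm{Mom}_k(y)/(1-\theta)$.
> 3. If $k=k^\circ>0$, also generate $c_{k-L},\dots,c_{k-1}$ at $y$.
> 4. Call $Z=\mathrm{Est}_{k-1}(y)$ and return $\big(\ell_k(Z)-\ell_{k-1}(Z)\big)/p_k(c_k)$.
>
> **Output:** $\mathrm{Est}_K(x)$, where $K$ is the first index with $\beta_K\ge10L/\varepsilon$.

The procedure $\mathrm{Mom}_k$ walks forward until it is absorbed in Step 4 or reaches depth $T$. At absorption, it evaluates two consecutive Bellman targets on the same sample, as in (2). The test in Step 2 lets the walk leave most states before their expensive anchors have been generated.

For the analysis, define deterministic iterates by $Q_{-1}=0$, by $Q_k=0$ at depth $T$, and otherwise by

$$
Q_k(x)=\mathbb E\big[\ell_k(y,Q_k(y))\big]. \tag{6}
$$

The expectation is over $y\sim P(\cdot|x)$ and the anchors at $y$. The definitions are not circular, because $c_k$ uses only procedures of levels below $k$.

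### 3.2 NestedMomentumQ for Smooth Links

Suppose that the links have $\mu$-Lipschitz derivatives, with $\mu\ge1$. Algorithm 1 is then needed only for a warm start, after which we linearize the original links. Set

$$
R=32\mu T,\qquad \delta_j=R^{-j-3},\qquad s_0=2T,\qquad s_j=R^{-2j-3}\quad(j\ge1).
$$

The anchors at $y$ are now independent of each other. The anchor $c_0$ is the median of five runs of Algorithm 1 at $y$ with accuracy $\delta_0$. For $j\ge1$, the anchor $c_j$ is the median of five calls to $\mathrm{Est}_{j-1}(y,\delta_j)$ below. Each median is projected onto $[0,1]$. The line $\ell_j$ is the tangent of $\varphi$ at $c_j$, and $Q_j$ is again defined by (6).

> **Algorithm 2: NestedMomentumQ for smooth links**
>
> **Input:** state $x$ and accuracy $\varepsilon$.
>
> **Procedure** $\mathrm{Est}_k(x,\sigma)$: for each $j=0,\dots,k$, average $\lceil2^{j+1}s_j^2/\sigma^2\rceil$ calls to $\mathrm{Mom}_j(x)$. Return the sum of these averages.
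>
> **Procedure** $\mathrm{Mom}_k(x)$:
> 1. If $x$ has depth $T$, return $0$. Otherwise draw $y\sim P(\cdot|x)$.
> 2. Generate $c_k$ and, if $k\ge1$, $c_{k-1}$ at $y$. Call $Z=\mathrm{Est}_{k-1}(y,\delta_k)$.
> 3. Return $\ell_k(Z)-\ell_{k-1}(Z)+\varphi'(c_k)\,\mathrm{Mom}_k(y)$.
>
> **Output:** $\mathrm{Est}_K(x,\delta_{K+1})$, where $K\ge0$ is the first index with $\delta_{K+1}\le\varepsilon/2$.

## 4 Finite-sample Analysis

We begin with general nonexpansive links and then turn to smooth links.

### 4.1 Lipschitz Links

**Assumption 1.** Every link $\varphi(y,\cdot):[0,1]\to[0,1]$ is 1-Lipschitz.

The difficulty is that a linearization error is made at each of $T$ states, and Assumption 1 supplies no contraction to damp these errors. The following lemma shows that, after smoothing, such errors arise only in proportion to the local absorption probability.

**Lemma 1.** *Under Assumption 1, for all $\beta>0$ and $c,c'\in[0,1]$,*

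$$
p_\beta(c')\le e^{\beta|c-c'|}p_\beta(c),\qquad |\varphi_\beta''(c)|\le\beta\,p_\beta(c), \tag{7}
$$

$$
|\partial_\beta\varphi_\beta(c)|\le\frac{3\lambda(\beta)}{\beta^2}\,p_\beta(c),\qquad |\partial_\beta\varphi'_\beta(c)|\le\frac{3\lambda(\beta)}{\beta}\,p_\beta(c). \tag{8}
$$

The absorption probabilities met by a walk sum to at most one in expectation. Hence (7) makes linearization accurate within a radius of order $1/\beta$, whatever the depth. By (8), the solution stays within that radius when $\beta$ grows by a factor $1+O(1/L)$.

Let $Q_k^\star$ be the solution of (1) with links $\varphi_k$. The next two propositions control the accuracy and the cost of each level.

**Proposition 2.** *Under Assumption 1, Algorithm 1 satisfies, for all $k\ge0$ and all $x$,*

$$
\mathbb E\,\mathrm{Est}_k(x)=Q_k(x),\qquad \operatorname{Var}\mathrm{Est}_k(x)\le\eta^2h_k^2,\qquad \|Q_k-Q_k^\star\|\le\eta h_k .
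$$

**Proposition 3.** *Under Assumption 1, the cost of $\mathrm{Est}_k(x)$ in Algorithm 1 is at most $e^{C_0(k+L)}$, where $C_0$ is an absolute constant.*

On average, each level multiplies the cost by a constant that depends on neither $T$ nor $\varepsilon$. This is the benefit of momentum. An individual target has size of order one, whereas the same-sample difference has size of order $p_kh_k$. Away from restarts, a constant number of samples of the newest difference is therefore enough.

**Theorem 4.** (Nonexpansive links) *Suppose that Assumption 1 holds. For every state $x$ and every $\varepsilon\in(0,1]$, Algorithm 1 has accuracy $\varepsilon$ and cost at most*

$$
(T+1)^{C\log(2/\varepsilon)},
$$

*where $C$ is an absolute constant.*

*Proof.* Lemma 8 in Appendix B gives $\|Q_K^\star-Q^\star\|\le9Lh_K$. By Proposition 2, the root-mean-square error is at most $(9L+2\eta)h_K\le\varepsilon$.

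It remains to count the levels. While $\beta_k<1$, each step multiplies $\beta_k$ by at least $1+\eta/6$, so this phase has $O(1)$ steps. While $1\le\beta_k<L$, each step adds at least $\eta/6$, so this phase has $O(L)$ steps. Every later step multiplies $\beta_k$ by $1+\eta/(3L)$. Hence $K=O(L\log(2/\varepsilon))$, and Proposition 3 completes the proof. ∎

The bound is polynomial in $T$ for fixed $\varepsilon$, polynomial in $1/\varepsilon$ for fixed $T$, and independent of the state space. The median of $O(\log(1/\delta))$ runs has error at most $2\varepsilon$ with probability $1-\delta$.

A bound of the same form holds for the number of real arithmetic operations, exponentials included. Replacing each link by its linear interpolant on a grid of mesh at most $\varepsilon/(2T)$ changes $Q^\star$ by at most $\varepsilon/2$. The integrals in (3) then have closed forms with $O(T/\varepsilon)$ terms, and Appendix C bounds the number of procedure calls.

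The next corollary shows that Assumption 1 cannot be relaxed to any larger fixed Lipschitz constant.

**Corollary 5.** *Let $\gamma\ge1$ and $\varepsilon\in(0,1/8]$. The minimax cost $\mathcal N$ of accuracy $\varepsilon$, over depth-$T$ problems with $\gamma$-Lipschitz links, satisfies*

$$
\frac1{128}\Big(\frac{\gamma^{T-1}}{\varepsilon}\Big)^2\le\mathcal N\le\Big(\frac{2\gamma^{T-1}}{\varepsilon}\Big)^{C\log(T+1)} .
$$

### 4.2 Smooth Links

**Assumption 2.** Every link is differentiable on $[0,1]$, and its derivative is $\mu$-Lipschitz for a known $\mu\ge1$.

**Theorem 6.** (Smooth nonexpansive links) *Suppose that Assumptions 1 and 2 hold. For every state $x$ and every $\varepsilon\in(0,1]$, Algorithm 2 has accuracy $\varepsilon$ and cost at most*

$$
(T+1)^{C'\log(2\mu T)}\,\varepsilon^{-2},
$$

*where $C'$ is an absolute constant.*

After the warm start, the momentum terms are quadratically small in the anchor errors. Their variances decrease faster than their costs increase, which yields the Monte Carlo rate. The exponent of $\varepsilon$ is optimal, since the instances in Corollary 5 have affine links when $\gamma=1$.

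## 5 Conclusion

We showed that repeatedly nested expectations with bounded, scalar, nonexpansive links do not suffer from a curse of depth. Same-sample momentum along a smoothing path gives a cost that is polynomial in the depth at every fixed accuracy, and this fails for every fixed Lipschitz constant above one. For smooth links, the method also attains the Monte Carlo rate. It remains open whether general nonexpansive links admit a cost polynomial in $T$ and $1/\varepsilon$ jointly.

# Appendices

## A Proof of Lemma 1

For $\sigma\in\{-1,1\}$, let $g_\sigma=1-\sigma\varphi'$. This function is defined almost everywhere, takes values in $[0,2]$, and equals $1$ outside $[0,1]$. Set

$$
m_\sigma(\beta,c)=1-\sigma\varphi_\beta'(c)=\int g_\sigma(v)\,\frac\beta2e^{-\beta|v-c|}\,dv,\qquad m=\min_\sigma m_\sigma=1-|\varphi_\beta'| .
$$

Then $p_\beta=\theta+(1-\theta)m\ge\max\{\theta,m\}$.

Moving $c$ to $c'$ changes the kernel by a factor of at most $e^{\beta|c-c'|}$. The same bound therefore holds for each $m_\sigma$, for $m$, and for $p_\beta$. Differentiating the kernel in $c$ gives $|\varphi_\beta''|=|\partial_cm_\sigma|\le\beta m_\sigma$ for both signs. This proves (7).

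Now choose $\sigma$ with $m_\sigma=m$, and put $G=g_\sigma(c+\zeta/\beta)$, so that $\mathbb EG=m$. Since $\mathbb E\zeta=0$, differentiation under the integral gives

$$
\partial_\beta\varphi_\beta(c)=-\beta^{-2}\,\mathbb E[\zeta\varphi'(c+\zeta/\beta)]=\sigma\beta^{-2}\,\mathbb E[\zeta G],\qquad \partial_\beta m_\sigma=\beta^{-1}\,\mathbb E[(1-|\zeta|)G]. \tag{9}
$$

Write $\lambda=\lambda(\beta)\ge1$. Since $0\le G\le2$,

$$
\mathbb E[|\zeta|G]\le\lambda m+2\,\mathbb E(|\zeta|-\lambda)_+=\lambda m+2e^{-\lambda}.
$$

The kernel mass outside $[0,1]$ gives $m\ge(e^{-\beta c}+e^{-\beta(1-c)})/2\ge e^{-\beta}$. Hence $e^{-\lambda}\le\max\{\theta,m\}\le p_\beta(c)$. Both $\mathbb E[|\zeta|G]$ and $\mathbb EG$ therefore lie in $[0,3\lambda p_\beta(c)]$. Substituting into (9) proves (8). ∎

## B Proof of Proposition 2

We first prove four lemmas. The first bounds the propagation of errors that are proportional to the absorption probability.

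**Lemma 7.** *Let $w$ take values in $[0,1]$, let $M\ge0$, and let $r\in\{1,2\}$. Suppose that $\Delta=0$ at depth $T$ and that, at all other states,*

$$
|\Delta(x)|\le\mathbb E_y\big[Mw(y)+(1-w(y))(1-\theta)^{-r}|\Delta(y)|\big].
$$

*Then $\|\Delta\|\le e^rM$.*

*Proof.* Backward induction gives $|\Delta|\le M(1-\theta)^{-r(T-t)}$ at depth $t$. Since $\theta\le1/(T+1)$, we have $(1-\theta)^{-T}\le(1+1/T)^T\le e$. ∎

The function $\lambda(\beta)/\beta$ is nonincreasing, so (4) implies

$$
\int_{\beta_{k-1}}^{\beta_k}\frac{3\lambda(\beta)}\beta\,d\beta\le\eta,\qquad \frac{h_{k-1}}{h_k}\le1+\frac\eta3 . \tag{10}
$$

The second lemma describes how the smoothed solution moves along the schedule.

**Lemma 8.** *We have $\|Q_k^\star-Q_{k-1}^\star\|\le e\eta h_{k-1}$ for $k\ge1$, and $\|Q_k^\star-Q^\star\|\le9Lh_k$ for $k\ge0$.*

*Proof.* Let $Q^{(\beta)}$ solve (1) with links $\varphi_\beta$. It takes values in $[0,1]$. The map $(\beta,c)\mapsto\varphi_\beta(c)$ is continuously differentiable, with derivatives bounded uniformly in $y$ and locally uniformly in $\beta$. By backward induction, $Q^{(\beta)}$ is differentiable in $\beta$, and

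$$
\partial_\beta Q^{(\beta)}(x)=\mathbb E_y\Big[(\partial_\beta\varphi_\beta)(Q^{(\beta)}(y))+\varphi_\beta'(Q^{(\beta)}(y))\,\partial_\beta Q^{(\beta)}(y)\Big].
$$

By (3), $|\varphi_\beta'|=(1-p_\beta)/(1-\theta)$. Thus (8) and Lemma 7 give $\|\partial_\beta Q^{(\beta)}\|\le3e\lambda(\beta)/\beta^2$.

Integrating over $[\beta_{k-1},\beta_k]$ and using (10) proves the first claim. Since $|\varphi_\beta-\varphi|\le1/\beta$, we have $Q^{(\beta)}\to Q^\star$ as $\beta\to\infty$. Integrating over $[\beta_k,\infty)$ with $\lambda\le L$ proves the second claim. ∎

For a level $j$ that is not a restart, let $\mathcal R_j$ be the rectangle of pairs $(\beta,c)$ with $\beta\in[\beta_{j-1},\beta_j]$ and $c$ between $c_{j-1}$ and $c_j$. By (8), $|\partial_\beta\log p_\beta|\le3\lambda(\beta)/\beta$ almost everywhere. Together with (7), (10) and $|c_j-c_{j-1}|\le h_j$, this yields

$$
\max_{\mathcal R_j}p\le e^{1+\eta}\min_{\mathcal R_j}p\le3\min_{\mathcal R_j}p . \tag{11}
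$$

The third lemma shows that leaving a state early does not affect the output, and that the momentum terms telescope. Write $\rho=\ell_k(Z)-\ell_{k-1}(Z)$ and $\bar p_k(y)=\mathbb E\,p_k(y,c_k)$.

**Lemma 9.** *Couple Step 2 of $\mathrm{Mom}_k(x)$ with a complete anchor sequence $c_0,\dots,c_k$ at $y$. The output equals $\rho/p_k(c_k)$ if $u\le p_k(c_k)$, and it equals $\operatorname{sgn}(\varphi_k'(c_k))\,\mathrm{Mom}_k(y)/(1-\theta)$ otherwise. Moreover,*

$$
\mathbb E\,\mathrm{Mom}_k(x)=Q_k(x)-Q_{k-1}(x),\qquad \mathbb E\,\mathrm{Est}_k(x)=Q_k(x).
$$

*Proof.* If Step 2 does not return, its last test gives $u\le p_k(c_k)$. If it returns at index $k$, the stated form of the output is immediate.

Suppose that it returns at an index $j<k$. By (11), $p\le3^{k-j}p_j(c_j)<u\le1$ on the connected set $\mathcal R_{j+1}\cup\dots\cup\mathcal R_k$. In particular, $u>p_k(c_k)$. Since $p<1$ on this set, the continuous function $\varphi_\beta'(c)$ has no zero there. Thus $\varphi_j'(c_j)$ and $\varphi_k'(c_k)$ have the same sign, which proves the first statement.

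For the expectations, use induction on $k$ and, within each level, backward induction on the depth. The function $\ell_k-\ell_{k-1}$ is affine, and $Z$ is independent of the anchors with mean $Q_{k-1}(y)$. Also, $1-p_k=(1-\theta)|\varphi_k'|$. Given $y$ and the anchors, the mean output is therefore

$$
(\ell_k-\ell_{k-1})(Q_{k-1}(y))+\varphi_k'(c_k)\big(Q_k(y)-Q_{k-1}(y)\big)=\ell_k(Q_k(y))-\ell_{k-1}(Q_{k-1}(y)). \tag{12}
$$

Taking expectations and using (6) proves the first identity. Summing over levels proves the second. ∎

The fourth lemma shows that the anchors track the smoothed solutions. Fix a state $y$, and write

$$
q_j=Q_j^\star(y),\qquad d_j=\beta_j|c_j-q_j|,\qquad \omega_k=\min\{1,e^{d_k}p_k(q_k)\}.
$$

By (7), $p_k\le\omega_k$ on the segment between $c_k$ and $q_k$.

**Lemma 10.** *If Proposition 2 holds at all levels below $k$, then*

$$
\mathbb E\,d_k^2\le1400\eta^2,\qquad \mathbb E[\omega_kd_k^2]\le2800\eta^2\,\bar p_k(y).
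$$

*Proof.* For $1\le j\le k$, put $\xi_j=\beta_j|Z_j-q_j|$. The hypothesis, Lemma 8 and (10) give

$$
\beta_j|\mathbb EZ_j-q_j|\le4\eta,\qquad \beta_j^2\operatorname{Var}Z_j\le4\eta^2/N_j,\qquad \mathbb E\xi_j^2\le20\eta^2. \tag{13}
$$

Let $i=k^\circ$. Set $\nu=\beta_i|Z_i-\mathbb EZ_i|$ if $i>0$, and $\nu=0$ if $i=0$. Since $d_0\le\beta_0=\eta$, in both cases

$$
d_i\le4\eta+\nu,\qquad \mathbb Ed_i^2\le20\eta^2,\qquad \mathbb E\nu^2\le4\eta^2/N .
$$

We treat the event $\mathcal G=\{\nu\le1/2\}$ and its complement separately.

*The event $\mathcal G$.* For $i<j\le k$, let $b_j=\beta_j|c_{j-1}-q_j|$. The truncated update (5) satisfies

$$
d_j\le\max\{\xi_j,\,b_j-1\},\qquad d_j\le b_j+1. \tag{14}
$$

The second inequality follows from $|c_j-c_{j-1}|\le h_j$. For the first, if $q_j$ lies in the projection interval, then projection does not increase the distance to $q_j$. If $q_j$ lies above the interval, then $\min\{Z_j,c_{j-1}+h_j\}\le c_j\le q_j$, which gives the claim. The remaining case is symmetric.

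Suppose that $d_{j-1}\le2L$. Since also $d_{j-1}\le\beta_{j-1}$, we have $d_{j-1}\le2\lambda(\beta_{j-1})$. Lemma 8 then yields

$$
b_j\le\Big(1+\frac{\eta}{3\lambda(\beta_{j-1})}\Big)(d_{j-1}+e\eta)\le d_{j-1}+\frac12 . \tag{15}
$$

On $\mathcal G$ we have $d_i\le1$. Induction with (14) and (15) gives $d_j\le1+2(j-i)\le2L$, so (15) holds on $\mathcal G$ for all $i<j\le k$. At each such step, either $d_j\le d_{j-1}-1/2$ or $d_j\le\min\{\xi_j,d_{j-1}+2\}$.

Let $\psi(d)=d^2e^d$. Since $e^d\le e+\psi(d)$, on $\mathcal G$ we obtain

$$
\psi(d_j)\le e^{-1/2}\psi(d_{j-1})+e^2\xi_j^2\big(e+\psi(d_{j-1})\big).
$$

The variable $\xi_j$ is independent of $(d_{j-1},\nu)$. Hence $\Psi_j=\mathbb E[\psi(d_j)\mathbf 1_{\mathcal G}]$ satisfies

$$
\Psi_j\le(e^{-1/2}+20e^2\eta^2)\Psi_{j-1}+20e^3\eta^2\le\tfrac23\Psi_{j-1}+402\eta^2 .
$$

As $\Psi_i\le20e\eta^2$, we conclude that $\Psi_k\le1300\eta^2$.

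*The event $\mathcal G^c$.* At each step after $i$, the anchor moves by at most $h_i$ and $q_j$ moves by at most $e\eta h_i$. Since $k-i\le L-1$ and $\nu>1/2$,

$$
|c_k-q_k|\le h_i(\nu+2L)\le5L\nu h_i .
$$

Both $L$ and $h_i/h_k$ are at most $e^{L/2}$. Thus $d_k\le5e^L\nu$, and

$$
\mathbb E[d_k^2\mathbf 1_{\mathcal G^c}]\le100e^{2L}\eta^2/N\le100\eta^2\theta .
$$

Adding the two contributions gives $\mathbb Ed_k^2\le1400\eta^2$. Since $\theta\le p_k(q_k)$, it also gives

$$
\mathbb E[\omega_kd_k^2]\le p_k(q_k)\Psi_k+100\eta^2\theta\le1400\eta^2p_k(q_k).
$$

Finally, (7) implies $\bar p_k(y)\ge p_k(q_k)\,\mathbb Ee^{-d_k}\ge p_k(q_k)(1-\mathbb Ed_k)\ge p_k(q_k)/2$. This proves the second claim. ∎

*Proof of Proposition 2.* Unbiasedness was shown in Lemma 9. We prove the other two claims together by induction on $k$.

*Bias.* By (7) and Taylor's theorem, $|\ell_k(q_k)-\varphi_k(q_k)|\le h_k\omega_kd_k^2/2$. By Lemma 10, its expectation is at most $1400\eta^2h_k\bar p_k(y)$. Subtracting the equations for $Q_k$ and $Q_k^\star$ gives

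$$
(Q_k-Q_k^\star)(x)=\mathbb E\big[\ell_k(q_k)-\varphi_k(q_k)+\varphi_k'(c_k)(Q_k-Q_k^\star)(y)\big].
$$

Given $y$, we have $\mathbb E|\varphi_k'(c_k)|=(1-\bar p_k(y))/(1-\theta)$. Lemma 7 therefore yields $\|Q_k-Q_k^\star\|\le1400e\eta^2h_k\le\eta h_k$.

*Variance.* Write $p=p_k(c_k)$. We claim that, for each $y$,

$$
\mathbb E[\rho^2/p]\le49N_kh_k^2\,\bar p_k(y). \tag{16}
$$

For $k=0$, this holds because $|\rho|\le1$, $p\ge\theta$, $N_0\ge\theta^{-2}$ and $h_0\ge1$. For $k\ge1$, put $\xi=\beta_k|Z-q_k|$. This variable is independent of the anchors, and $\mathbb E\xi^2\le20\eta^2$ as in (13). There are two cases.

Suppose that $k$ is not a restart level. Integrating (7) and (8) within $\mathcal R_k$, and using (10) and (11), gives

$$
|\varphi_k'(c_k)-\varphi_{k-1}'(c_{k-1})|\le3p+3p\eta\le4p,
$$

$$
|\ell_k(c_{k-1})-\ell_{k-1}(c_{k-1})|\le\tfrac32ph_k+3p\eta h_{k-1}\le2ph_k .
$$

Since $|Z-c_{k-1}|\le h_k(\xi+d_k+1)$, it follows that

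$$
|\rho|\le p\,h_k(6+4\xi+4d_k).
$$

Apply Minkowski's inequality under the probability measure with density $p/\bar p_k(y)$. Using $p\le\omega_k$ and Lemma 10, we get

$$
\big(\mathbb E[\rho^2/p]/\bar p_k(y)\big)^{1/2}\le h_k\big(6+4\sqrt{20}\,\eta+4\sqrt{2800}\,\eta\big)\le7h_k ,
$$

which is (16).

Suppose instead that $k$ is a restart level. All slopes have modulus at most one, and $|\varphi_k-\varphi_{k-1}|\le\eta h_{k-1}$ on $[0,1]$ by (8) and (10). Hence

$$
|\rho|\le\eta h_{k-1}+|c_k-c_{k-1}|+|Z-c_k|+|Z-c_{k-1}| .
$$

By Lemma 8, Lemma 10 at levels $k-1$ and $k$, and the bound on $\xi$, each of $c_k$, $c_{k-1}$ and $Z$ is within $41\eta h_k$ of $q_k$ in $L^2$. Thus $\mathbb E\rho^2\le(250\eta h_k)^2\le h_k^2$. Now (16) follows from $p\ge\theta$, $\bar p_k\ge\theta$ and $N_k\ge\theta^{-2}$.

By Lemma 9, the function $v(x)=\mathbb E\,\mathrm{Mom}_k(x)^2$ satisfies

$$
v(x)=\mathbb E_y\big[\mathbb E[\rho^2/p\mid y]+(1-\bar p_k(y))(1-\theta)^{-2}v(y)\big].
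$$

Lemma 7 with $r=2$ gives $\|v\|\le49e^2N_kh_k^2\le400N_kh_k^2$. The same bound holds at every earlier level. By independence and (10),

$$
\operatorname{Var}\mathrm{Est}_k(x)\le\sum_{j=0}^k\frac{400h_j^2}{n4^{k-j}}\le\frac{800h_k^2}{n}\le\eta^2h_k^2 .
$$

This completes the induction. ∎

## C Proof of Proposition 3

We count all invocations of the procedures $\mathrm{Mom}_j$, including recursive ones. Each invocation makes at most one simulator call of its own. Let $W_k$ be the supremum over $x$ of the expected count for $\mathrm{Mom}_k(x)$. The expected count for $\mathrm{Est}_k(x)$ is at most $S_k$, where

$$
S_{-1}=0,\qquad S_k=4S_{k-1}+nN_kW_k .
$$

Fix a restart level $i$, and let $J=\max\{1,S_{i-1}\}$. A walk involves at most $T+1\le2T$ invocations at its own level and visits at most $T$ successors.

At level $i$, generating $c_i$ costs at most $NJ$ per successor. Steps 3 and 4 are executed at most once per walk and cost at most $LNJ+J$. Since $L\le T$, we obtain

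$$
W_i\le5TNJ,\qquad S_i\le F:=6nTN^2J .
$$

Now let $i<k<i+L$ and $i<j\le k$. At a visited state $y$, the anchor $c_j$ is generated only if $u\le3^{k-j+1}p_{j-1}(c_{j-1})$. By (11), this event has probability at most

$$
3^{k-j+1}\,\bar p_{j-1}(y)\le9^{k-j+1}\,\bar p_k(y).
$$

Conditionally on this event, generating $c_j$ has expected cost at most $S_{j-1}$, because it uses fresh randomness.

By Lemma 9, the walk is absorbed at a visited state $y$ with conditional probability $\bar p_k(y)$. It is absorbed at most once, so

$$
\mathbb E\sum_{y\text{ visited}}\bar p_k(y)\le1 .
$$

Adding the costs of the walk, of the anchors and of Step 4 gives

$$
W_k\le2T+TNJ+\sum_{j=i+1}^k9^{k-j+1}S_{j-1}+S_{k-1}. \tag{17}
$$

Let $\Gamma=20n$. We show by induction that $S_k\le\Gamma^{k-i}F$. Assuming this for the earlier levels of the block, the sum in (17) is at most $10\,\Gamma^{k-i-1}F$, and $2T+TNJ\le F$. Hence $W_k\le12\,\Gamma^{k-i-1}F$, and

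$$
S_k\le(4+12n)\,\Gamma^{k-i-1}F\le\Gamma^{k-i}F .
$$

Each block of $L$ levels therefore multiplies the bound by at most $6nTN^2\Gamma^L=e^{O(L)}$. Levels $0,\dots,k$ meet at most $1+k/L$ blocks, so $S_k\le e^{O(k+L)}$. ∎

## D Proof of Corollary 5

For the upper bound, replace each link at depth $t\le T-1$ by

$$
\tilde\varphi(y,c)=\gamma^{t-T}\varphi\big(y,\min\{1,\gamma^{T-1-t}c\}\big),
$$

and each link at depth $T$ by the constant $\varphi(y,0)$. These links satisfy Assumption 1. By backward induction, their solution at depth $t\le T-1$ is $\gamma^{t-T+1}Q^\star$. Theorem 4 with accuracy $\varepsilon\gamma^{-(T-1)}$ gives the claim.

For the lower bound, take a deterministic path from depth $0$ to depth $T-1$, with links $\Pi_{[0,1]}(1/2+\gamma(c-1/2))$. The last transition leads to one of two states, whose links are the constants $0$ and $1$. Consider two instances in which the second state has probability $1/2+a$ and $1/2-a$, where $a=2\varepsilon\gamma^{-(T-1)}\le1/4$. Their root values are $1/2+2\varepsilon$ and $1/2-2\varepsilon$.

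By Markov's inequality, an estimator of accuracy $\varepsilon$ exceeds $1/2$ with probability at least $3/4$ in the first instance and at most $1/4$ in the second. The relative entropy between the laws of the two transcripts is therefore at least $\frac12\ln3$. Each simulator call contributes at most

$$
2a\ln\frac{1+2a}{1-2a}\le16a^2 .
$$

By the chain rule for relative entropy, the expected number of calls in the first instance is at least $\ln3/(32a^2)\ge\gamma^{2(T-1)}/(128\varepsilon^2)$. ∎

## E Proof of Theorem 6

All procedures in this appendix are those of Algorithm 2. We first record a bound for medians.

**Lemma 11.** *Let five independent estimates of $q$ each have root-mean-square error at most $s$. Then their median $c$ satisfies $\mathbb E(c-q)^4\le16s^4$.*

*Proof.* If $|c-q|>t$, then at least three of the estimates err by more than $t$. This has probability at most $10(s/t)^6$. Hence

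$$
\mathbb E(c-q)^4\le\int_0^\infty4t^3\min\{1,10(s/t)^6\}\,dt=3\cdot10^{2/3}s^4\le16s^4 . \qquad∎
$$

*Accuracy.* Identity (12) applies without change, so $\mathrm{Est}_k(x,\sigma)$ is unbiased for $Q_k(x)$. We prove by induction on $k$ that

$$
\|Q_k-Q^\star\|\le\delta_{k+1},\qquad \mathbb E\,\mathrm{Mom}_k(x)^2\le s_k^2,\qquad \operatorname{Var}\mathrm{Est}_k(x,\sigma)\le\sigma^2 . \tag{18}
$$

Fix $y$ and let $q=Q^\star(y)$. For $j\le k$, every estimate that enters $c_j$ has root-mean-square error at most $2\delta_j$. This follows from Theorem 4 when $j=0$, and from the induction hypothesis otherwise. Projection onto $[0,1]$ does not increase the error, so Lemma 11 gives $\|c_j-q\|_{L^4}\le4\delta_j$. By Assumption 2,

$$
\|\ell_j(q)-\varphi(q)\|_{L^2}\le8\mu\delta_j^2 . \tag{19}
$$

All slopes have modulus at most one. Subtracting (1) from (6) and summing (19) over the depths gives

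$$
\|Q_k-Q^\star\|\le8\mu T\delta_k^2\le\delta_{k+1}.
$$

For the second claim in (18), note first that $|\ell_0(0)|\le2$, so $|\mathrm{Mom}_0|\le2T=s_0$. For $k\ge1$, write

$$
\ell_k(Z)-\ell_{k-1}(Z)=(\ell_k-\ell_{k-1})(q)+\big(\varphi'(c_k)-\varphi'(c_{k-1})\big)(Z-q).
$$

By (19), the first term has $L^2$ norm at most $16\mu\delta_{k-1}^2$. The two factors in the second term are independent, with $L^2$ norms at most $8\mu\delta_{k-1}$ and $2\delta_k$. Minkowski's inequality along the walk gives

$$
\|\mathrm{Mom}_k(x)\|_{L^2}\le32\mu T\delta_{k-1}^2=s_k .
$$

The variance of $\mathrm{Est}_k(x,\sigma)$ is then at most $\sum_j2^{-j-1}\sigma^2\le\sigma^2$. This proves (18). The output has root-mean-square error at most $2\delta_{K+1}\le\varepsilon$.

*Cost.* Let $G\ge1$ be the bound of Theorem 4 at accuracy $\delta_0$, and let $A=100T^3G$. We prove by induction on $k$ that $\mathrm{Est}_k(x,\sigma)$ costs at most $A/\sigma^2$ whenever $\sigma\le\delta_{k+1}$.

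Let $W_j$ be the supremum over $x$ of the cost of $\mathrm{Mom}_j(x)$. We have $W_0\le T(1+5G)\le6TG$. For $1\le j\le k$, the induction hypothesis gives

$$
W_j\le T\big(1+6A\delta_j^{-2}+5A\delta_{j-1}^{-2}\big)\le12TA\,\delta_j^{-2},
$$

and the last bound also holds for $j=0$. Using $s_j^2/\delta_j^2=R^{-2j}$ for $j\ge1$, together with $\sigma\le\delta_k/R$, we bound the cost of $\mathrm{Est}_k(x,\sigma)$ by

$$
\sum_{j=0}^kW_j+\frac1{\sigma^2}\sum_{j=0}^k2^{j+1}s_j^2W_j\le\frac1{\sigma^2}\Big(\frac{24TA}{R^2}+48T^3G+\frac{96TA}{R^2}\Big)\le\frac A{\sigma^2}.
$$

The last step uses $R\ge32T$. This completes the induction.

By the choice of $K$, either $K=0$ or $\delta_{K+1}>\varepsilon/(2R)$. In both cases, the total cost is at most $4AR^8\varepsilon^{-2}$. Since $G=(T+1)^{O(\log R)}$ and $R=32\mu T$, the theorem follows. ∎
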